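\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1.3in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\iv}[1]{\boldsymbol{#1}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\un}[1]{\underline{#1}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Sharp bounds on the robust optimal solution set\\ in interval linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hlad\'{\i}k proved that the robust optimal solutions of an interval linear program with $n$ nonnegative variables form a union of at most $\binom{n}{\lfloor n/2\rfloor}$ convex polyhedra. He asked how tight this bound is and how many components the union can have. We prove a bound that also depends on the number $m$ of equations, and we show that it is tight up to a factor $n\,2^{o(m)}$. For fixed $m$, the largest numbers of convex pieces and of components are both $\Theta(n^{\lfloor m/2\rfloor})$. They grow as $2^{n-o(n)}$ exactly when $m\geq(2/3-o(1))n$, and they are equal to $\binom{n}{\lfloor n/2\rfloor}$ when $m>n\geq3$. We also correct the bound for programs with both equations and inequalities.
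\end{abstract}

\section{Introduction}

An interval linear program is a family of linear programs whose coefficients range independently over given intervals; see \cite{Fie2006,Hla2012}. Optimality can be defined for such a family in several ways, depending on which coefficients are quantified universally and which existentially \cite{LiLuo2013,LuoLi2013}.

Hlad\'{\i}k \cite{Hla2016} studied the case in which the costs and the constraint matrix are universal and the right-hand side is existential. He called the resulting solutions robust optimal. Using Sperner's theorem, he showed that they form a union of at most $\binom{n}{\lfloor n/2\rfloor}$ convex polyhedra \cite[Prop.~1]{Hla2016}, and he gave an example with two components. He left open the tightness of the bound and the largest number of components. Later papers deal with tests for related kinds of optimality \cite{Hla2017} and with the topology of the set of points that are optimal for at least one realization \cite{GarHla2019}. We know of no progress on the two questions.

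This paper answers both of them and replaces the bound by one that reflects the number of equations. When the matrix and the costs are real, the pieces correspond to faces of the dual polyhedron, and McMullen's upper bound theorem \cite{McM1970} applies. With interval data there are infinitely many dual polyhedra, of different combinatorial types. We show that one generic realization nevertheless accounts for all the pieces (Section~\ref{sUpper}). We then construct programs that nearly attain the resulting bound (Section~\ref{sLower}), and finally we admit inequalities and free variables (Section~\ref{sGen}).

\paragraph*{Notation.}
We write $[n]:=\{1,\dots,n\}$, $e$ for the vector of ones, $e_j$ for the $j$th unit vector, and $\supp x$ for the support of $x$. The columns of $A$ indexed by $J$ form the matrix $A_J$. Bold letters denote interval data, so that $\iv{A}=[\un{A},\ov{A}]$ consists of all matrices between $\un{A}$ and $\ov{A}$. Intervals of zero width are allowed. Logarithms are binary, and $H$ is the binary entropy function.

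\paragraph*{Problem formulation.}
Let $\iv{A}$ be an $m\times n$ interval matrix and let $\iv{b}$, $\iv{c}$ be interval vectors. A point $x$ is \emph{robust optimal} if for each \emph{realization} $(A,c)\in\iv{A}\times\iv{c}$ one can choose $b\in\iv{b}$ so that $x$ solves
\begin{align}\label{lp}
\min c^Tx\ \ \text{subject to}\ \ Ax=b,\ x\geq0.
\end{align}
The set of these points is denoted by $\Sigma$. Let $N(m,n)$ be the least number such that $\Sigma$ is always a union of at most $N(m,n)$ convex polyhedra. Let $N_0(m,n)$ be the largest possible number of connected components of $\Sigma$. Put
$$
W(h,n):=2^h\binom{n-h}{h}.
$$

\begin{theorem}\label{thm}
Let $m,n\geq1$ and $h:=\min\{\lfloor m/2\rfloor,\lfloor n/3\rfloor\}$.
\begin{enumerate}[(a)]
\item
We have $17^{-h}\,W(h,n)\leq N_0(m,n)\leq N(m,n)\leq4(h+1)\,W(h,n)$.
\item
For each $\varepsilon>0$ there is $\kappa>0$, independent of $m$ and $n$, such that
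$$
N(m,n)\geq\frac{\kappa\,2^{-\varepsilon h}}{n}\,W(h,n).
$$
\item
Let $m=m(n)$ and $n\to\infty$. Then $N_0(m,n)=2^{n-o(n)}$ if and only if $\liminf m/n\geq2/3$. The same holds for $N(m,n)$.
\item
If $m>n\geq3$, then $N_0(m,n)=N(m,n)=\binom{n}{\lfloor n/2\rfloor}$.
\end{enumerate}
\end{theorem}

For fixed $m$, part (a) gives the order $\Theta(n^{\lfloor m/2\rfloor})$ for both numbers. To read the theorem when $m$ is proportional to $n$, define
$$
\rho(\beta):=\beta+(1-\beta)H\Bigl(\frac{\beta}{1-\beta}\Bigr),\qquad 0\leq\beta\leq\tfrac13.
$$
The usual entropy estimates of a binomial coefficient yield
\begin{align}\label{entropy}
n\rho(h/n)-\log(n+1)\leq\log W(h,n)\leq n\rho(h/n),\qquad 0\leq h\leq n/3.
\end{align}
The function $\rho$ is continuous and $\rho(1/3)=1$. It is strictly increasing, because $\rho'(\beta)=\log\frac{2(1-2\beta)^2}{\beta(1-\beta)}>0$ for $0<\beta<1/3$. Parts (a) and (b) therefore determine the exact growth rate:
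$$
N(m,n)^{1/n}\to2^{\rho(\min\{\alpha/2,\,1/3\})}\qquad\text{as }n\to\infty,\ m/n\to\alpha.
$$
The limit is about $1.259$ for $\alpha=1/10$ and about $1.917$ for $\alpha=1/2$, whereas the bound of \cite{Hla2016} has base $2$.

\section{Supports of robust optimal solutions}\label{sUpper}

As in \cite{Hla2016}, robust optimality splits into two conditions.

\paragraph*{Feasibility.}
We need $x\geq0$ and $Ax\in\iv{b}$ for all $A\in\iv{A}$. This means that $x$ lies in
$$
\F:=\{x\in\R^n;\ \ov{A}x\leq\ov{b},\ \un{A}x\geq\un{b},\ x\geq0\}.
$$
For $J\subseteq[n]$, let $\F(J):=\{x\in\F;\ \supp x\subseteq J\}$.

\paragraph*{Optimality.}
We call $J\subseteq[n]$ \emph{admissible} if the system
\begin{align}\label{dual}
A^Tu\leq c,\quad A_J^Tu=c_J
\end{align}
is solvable for every realization. The vector $c-A^Tu$ is the \emph{slack} of $u$. By the Farkas lemma, $J$ is admissible if and only if
\begin{align}\label{primal}
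Az=0,\quad c^Tz<0,\quad z_j\geq0\ \ (j\notin J)
\end{align}
is unsolvable for every realization. Subsets of admissible sets are admissible. Maximality of admissible sets always refers to inclusion.

\begin{proposition}\label{pBasic}
We have $\Sigma=\{x\in\F;\ \supp x\text{ is admissible}\}$, so $\Sigma$ is the union of the polyhedra $\F(J)$ over the maximal admissible sets $J$. If $\iv{b}=[-1,1]^m$, then $\Sigma$ is not a union of fewer convex sets.
\end{proposition}

\begin{proof}
The first claim is complementary slackness; it is the decomposition used in \cite{Hla2016}. If $\iv{b}=[-1,1]^m$, then $\Sigma$ contains a small positive multiple of the characteristic vector of each maximal admissible set. The midpoint of two such points has an inadmissible support, so no convex subset of $\Sigma$ contains both.
\end{proof}

Thus $N(m,n)$ is the largest possible number of maximal admissible sets, and $N_0(m,n)\leq N(m,n)\leq2^n$. Both numbers are nondecreasing in $m$ and $n$, since we may add the equation $0=0$ or a zero column with cost $1$.

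\subsection{Reduction to one realization}

Let $M$ denote the matrix $A$ with the row $c^T$ appended. We call a realization \emph{generic} if, for every $Z\subseteq[n]$, the rank of $M_Z$ is the largest among all realizations. A generic realization exists. Indeed, for each $Z$ choose a minor that certifies the largest rank. These minors are nonzero polynomials in the entries whose intervals have positive width, so their product does not vanish on the whole box.

\begin{proposition}\label{pGeneric}
Let $(A^*,c^*)$ be generic. Every maximal admissible set is the set of zero coordinates of a nonnegative vector of the form $c^*-(A^*)^Tu$.
\end{proposition}

\begin{proof}
Let $J$ be maximal admissible, and let $U\neq\emptyset$ be the solution set of \eqref{dual} for $(A^*,c^*)$. Suppose first that each $k\notin J$ has a positive slack at some point of $U$. Then the average of these points has the required slack (if $J=[n]$, any point of $U$ does). So assume that some $k\notin J$ has zero slack on all of $U$. We show that $J\cup\{k\}$ is admissible, which is a contradiction.

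The maximum of the $k$th slack over $U$ is zero. By linear programming duality, there is $y$ with $M^*y=-M^*e_k$ and $y_j\geq0$ for $j\notin J$. Hence $z=y+e_k$ satisfies
\begin{align}\label{circuit}
M^*z=0,\quad z_k>0,\quad z_j\geq0\ \ (j\notin J).
\end{align}
Take a solution $z$ of \eqref{circuit} with a minimal support $Z$; this is the standard passage to an elementary vector \cite{Roc1969}. The columns of $M^*$ indexed by $Z\setminus\{k\}$ are independent, since otherwise we could move $z$ along a dependence among them until the first entry vanishes. So $M^*_Z$ has rank $|Z|-1$. Its kernel is spanned by a vector without zero entries, and hence any $|Z|-1$ of its columns are independent.

We claim that for each $u$ and each realization $(A,c)$,
\begin{align}\label{transfer}
(A^*_Z)^Tu=c^*_Z\quad\Rightarrow\quad A_Z^Tu=c_Z.
\end{align}
Let $j\in Z$, and replace the $j$th column of $M^*$ by the $j$th column of $M$. The result is again a realization, so by genericity its columns in $Z$ have rank at most $|Z|-1$. Therefore the $j$th column of $M$ is a linear combination of the columns of $M^*_{Z\setminus\{j\}}$. The latter are orthogonal to $(-u,1)$, and \eqref{transfer} follows.

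Now let $(A,c)$ be any realization. Form a mixed realization by taking the columns in $Z$ from $M^*$ and all other columns from $M$. As $J$ is admissible, there is $u$ whose slack $s$ in the mixed realization satisfies $s\geq0$ and $s_J=0$. By \eqref{circuit},
$$
\sum_{j\in Z\setminus J}z_js_j=\sum_{j\in Z}z_js_j=(c^*)^Tz-u^TA^*z=0.
$$
All $z_j$ in the first sum are positive, so $s_Z=0$. By \eqref{transfer}, the slack of $u$ in $(A,c)$ is $s$ as well. It vanishes on $J\cup\{k\}$, so this set is admissible.
\end{proof}

\subsection{The number of convex pieces}

We use the upper bound theorem in the following form; see \cite{McM1970} and \cite[Sections 8.3 and 8.4]{Zie1995}. For $1\leq d<n$, a $d$-polytope with at most $n$ facets has at most
$$
\Phi(d,n):=\sum_{i=0}^d2^{d-i}\eta_i,\qquad
\eta_i=\eta_{d-i}=\binom{n-d-1+i}{i}\ \ (0\leq i\leq d/2),
$$
nonempty faces. This is the number of nonempty faces of the polar of the cyclic polytope. The cyclic polytope in dimension $d$ is a projection of the one in dimension $d+1$, so $\Phi(d,n)$ is nondecreasing in $d$.

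\begin{proposition}\label{pUpper}
Let $h$ be as in Theorem~\ref{thm}. A polytope of dimension at most $m$ with at most $n$ facets has at most $4(h+1)W(h,n)$ nonempty faces. Consequently, $N(m,n)\leq4(h+1)W(h,n)$. Moreover, $N(m,n)\leq\Phi(m,n)$ whenever $m<n$.
\end{proposition}

\begin{proof}
Let $m\leq2n/3$, so that $h=\lfloor m/2\rfloor\leq n-m$. The numbers $2^{m-i}\binom{n-m+i}{i}$ are nondecreasing for $0\leq i\leq n-m$, because the ratio of consecutive ones is $(n-m+i)/(2i)$. Hence
$$
\Phi(m,n)\leq2\sum_{i=0}^h2^{m-i}\binom{n-m+i}{i}
\leq2(h+1)\,2^{h+1}\binom{n-h}{h}.
$$
If $m>2n/3$, then $3h\leq n\leq3h+2$. There are at most $2^n$ nonempty faces, and $\binom{2h}{h}\geq4^h/(h+1)$ gives $2^n\leq4(h+1)W(h,n)$.

For the bounds on $N(m,n)$, we may assume that $[n]$ is not admissible, since otherwise it is the only maximal set. Let $V$ be the row space of a generic $M^*$. The polytope
\begin{align}\label{polytope}
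\Pi:=\{s\in V;\ s\geq0,\ e^Ts=1\}
\end{align}
has dimension at most $m$ and at most $n$ facets. By Proposition~\ref{pGeneric}, each maximal admissible set is the zero set of a point of $\Pi$. Points with different zero sets lie in the relative interiors of different faces.
\end{proof}

\subsection{A fixed number of equations}

The method of \cite[Section 2]{Hla2016} decides admissibility of $J$ by solving $2^{|J|}$ linear systems, and a heuristic is proposed there for finding a point of $\Sigma$. For fixed $m$, Proposition~\ref{pGeneric} makes it possible to compute all of $\Sigma$.

\begin{proposition}
For fixed $m$ and rational data, the maximal admissible sets can be listed in polynomial time. In particular, one can find a robust optimal solution, or prove that there is none, in polynomial time.
\end{proposition}

\begin{proof}
Apply Helly's theorem in $\R^m$ to each realization. It shows that $J$ is admissible if and only if all its subsets of size at most $m+1$ are. So admissibility can be tested in polynomial time.

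Let $J$ be maximal admissible. By Proposition~\ref{pGeneric}, the columns of $M^*_J$ are orthogonal to some $(-u,1)$, so they are spanned by the columns in some $S\subseteq J$ with $|S|\leq m$. A slack vector of $(A^*,c^*)$ that vanishes on $S$ also vanishes on $J$. By the same proposition, $J$ is the only maximal admissible set containing $S$. It is thus enough to extend greedily every admissible set of size at most $m$. Finally, each $\F(J)$ is examined by one linear program.
\end{proof}

\section{Programs with many pieces and components}\label{sLower}

We will often specify $\iv{A}$ and $\iv{c}$ by writing down the dual system $A^Tu\leq c$. Its unknowns correspond to the rows of \eqref{lp}, and its inequalities correspond to the columns.

\subsection{Few equations}

The lower bound in Theorem~\ref{thm}(a) comes from an extension of \cite[Example 1]{Hla2016}.

\begin{example}\label{exProduct}
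Consider $2r-1$ nonnegative variables, the equations
$$
\sum_jx_j=1,\qquad\sum_jjx_j=b_2\in[1,2r-1],
$$
and the costs $c_j=j^2$ for odd $j$ and $c_j\in[j^2,j^2+2]$ for even $j$. A dual solution is an affine function $\ell$ with $\ell(j)\leq c_j$ for all $j$. For even $j$, the two neighbouring inequalities give $\ell(j)\leq j^2+1$, so $\{j\}$ is inadmissible. For odd $j$, the tangent to the parabola $t^2$ shows that $\{j\}$ is admissible. A pair of odd indices is inadmissible, since the chord passes above the parabola at the integers between them. So $\Sigma$ consists of the $r$ points $e_1,e_3,\dots,e_{2r-1}$.

Let $1\leq h\leq n/3$, and take $h$ independent copies of this program with $r=\lceil\lfloor n/h\rfloor/2\rceil\geq n/(3h)$. We obtain $2h$ equations, at most $n$ variables and $r^h$ isolated points. Since $W(h,n)\leq(2\cdot2.72\,n/h)^h\leq(17r)^h$, we get $N_0(2h,n)\geq17^{-h}W(h,n)$. For $h=0$ the lower bound in (a) is trivial. Together with Proposition~\ref{pUpper}, this proves Theorem~\ref{thm}(a).
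\end{example}

The loss of $17^h$ is too large for part (b). The next constructions use polynomials that are nonnegative on a finite set, as in Gale's description of cyclic polytopes \cite{Gal1963}. The difficulty is to make faces of positive dimension of the dual polyhedron give maximal admissible sets. We do it by letting uncertain costs probe the whole extent of a face.

\begin{proposition}\label{pOne}
If $h\geq1$ and $n\geq4h+1$, then
$$
N(2h,n)\geq\frac{2^h}{2h(h+1)n}\binom{n-1-3h}{h}.
$$
A real matrix and a single uncertain cost suffice for this.
\end{proposition}

\begin{proof}
The dual unknowns are the coefficients of $p(t)=t^{2h}+\sum_{i=0}^{2h-1}u_it^i$. The inequalities are $p(j)\geq0$ for $j\in[n-1]$, and $-u_{2h-1}\leq c_n$. Note that $-u_{2h-1}$ is the sum of the roots of $p$. The interval $\iv{c}_n$ is chosen below.

Consider the sets $J\subseteq[n-1]$ whose characteristic word is a concatenation of $h$ strings from $\{0100,0110\}$ and of $n-1-4h$ single zeros. There are $2^h\binom{n-1-3h}{h}$ of them. Fix such a $J$, and let $p$ be nonnegative on $[n-1]$ and zero on $J$. A run $\{j,j+1\}$ of $J$ gives two roots of $p$. So does a run $\{j\}$: the polynomial $p(t)/(t-j)$ is nonpositive at $j-1$ and nonnegative at $j+1$, and so it has a root $\xi_j\in[j-1,j+1]$. The strings occupy disjoint intervals, so we have found all $2h$ roots. Conversely, every choice of the $\xi_j$ gives a polynomial that is nonnegative at all integers.

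It follows that the sum of the roots ranges exactly over an interval $[S-k,S+k]$. Here $k\in\{0,\dots,h\}$ is the number of runs of length one, and $S\in[2hn]$. If we require one more zero in $[n-1]\setminus J$, then either no polynomial remains, or some $\xi_j$ is fixed at $j-1$ or at $j+1$. In both cases, one end of the interval is no longer attained. So if $\iv{c}_n=[S-k,S+k]$, then $J\cup\{n\}$ is maximal admissible. It remains to choose the most frequent of the at most $2hn(h+1)$ pairs $(S,k)$.
\end{proof}

\subsection{A proportional number of equations}

Let $P$ be a real $\mu\times\nu$ matrix. We say that $J\subseteq[\nu]$ is \emph{exposed} if it is the zero set of a nonnegative vector in the row space of $P$.

\begin{proposition}\label{pExposed}
Let $t_1<\dots<t_\nu$ and $0\leq2k\leq\nu$. If the row space of $P$ contains $(p(t_1),\dots,p(t_\nu))$ for every polynomial $p$ of degree at most $2k$, then there are at least $W(k,\nu)$ exposed sets.
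\end{proposition}

\begin{proof}
Concatenate $k$ strings from $\{10,11\}$ and $\nu-2k$ single zeros in any order. This gives $W(k,\nu)$ distinct words. Take the factor $(t-t_j)^2$ for a string $10$ starting at position $j$, and the factor $(t-t_j)(t-t_{j+1})$ for a string $11$. The product vanishes at the nodes marked $1$ and is positive at the others.
\end{proof}

We now take many copies of $P$ and keep one type class of tuples, as in the method of types of information theory. A fixed number of uncertain costs is enough to make all these tuples maximal simultaneously.

\begin{proposition}\label{pCopies}
If $P$ has at least $g\geq1$ exposed sets, then for every $q\geq1$,
$$
N\bigl(q\mu+\nu,\ q(\nu+1)+2\nu\bigr)\geq\frac{g^q}{(q+1)^g}.
$$
\end{proposition}

\begin{proof}
For $J\subseteq[\nu]$ and $l\in[\nu]$, let
$$
\gamma_l(J):=\max\{s_l;\ s=-P^Tu,\ u\in\R^\mu,\ s\geq0,\ e^Ts\leq1,\ s_J=0\}.
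$$
Then $\gamma_l(J)=0$ for $l\in J$, while $\gamma_l(J)>0$ if $J$ is exposed and $l\notin J$.

Fix $g$ exposed sets, and group the $q$-tuples of these sets according to how often each set occurs. There are at most $(q+1)^g$ classes, so some class $\mathcal{T}$ has at least $g^q/(q+1)^g$ members. The numbers $\tau_l:=\sum_{r=1}^q\gamma_l(J^r)\geq0$ are the same for all $(J^1,\dots,J^q)\in\mathcal{T}$.

The dual unknowns are $u^1,\dots,u^q\in\R^\mu$ and $\sigma\in\R^\nu$. With the abbreviation $s^r:=-P^Tu^r$, the inequalities are
\begin{subequations}\label{copies}
\begin{align}
s^r_l&\geq0, && r\in[q],\ l\in[\nu],\label{cMain}\\
e^Ts^r&\leq1, && r\in[q],\label{cNorm}\\
\sigma_l&\leq c_l\in[0,1], && l\in[\nu],\label{cSel}\\
\sum_{r=1}^qs^r_l&\geq\tau_l\Bigl(\sigma_l-\sum_{i\neq l}\sigma_i\Bigr), && l\in[\nu].\label{cTest}
\end{align}
\end{subequations}
We call \eqref{cMain} the \emph{main} columns. For any tuple $T=(J^1,\dots,J^q)$ of subsets of $[\nu]$, let $\langle T\rangle$ consist of the main columns $(r,l)$ with $l\in J^r$ and of all columns \eqref{cSel}. We claim that
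\begin{align}\label{criterion}
\langle T\rangle\text{ is admissible}\quad\Leftrightarrow\quad
\sum_{r=1}^q\gamma_l(J^r)\geq\tau_l\ \text{ for all }l\in[\nu].
\end{align}
The realization $(c_1,\dots,c_\nu)=e_l$ forces $\sigma=e_l$, and then \eqref{cTest} shows necessity. For sufficiency, note that the cost vectors for which \eqref{dual} is solvable form a convex set. So it is enough to treat $\sigma\in\{0,1\}^\nu$. If $\sigma=e_l$, choose each $u^r$ so that $\gamma_l(J^r)$ is attained. Then the $l$th inequality in \eqref{cTest} holds, and the others have nonpositive right-hand sides. For every other $\sigma\in\{0,1\}^\nu$, all right-hand sides in \eqref{cTest} are nonpositive and we take $u^r=0$.

Let $T\in\mathcal{T}$. By \eqref{criterion}, $\langle T\rangle$ is admissible. Adding a main column $(r,l)$ replaces the positive number $\gamma_l(J^r)$ by zero, and so it destroys admissibility. Hence different $T\in\mathcal{T}$ extend to different maximal admissible sets.
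\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(b)]
We may assume $h\geq1$, and by monotonicity also $m=2h$. Choose $\theta\in(0,1/4)$ with $1-4\theta\geq2^{-\varepsilon/2}$. If $h\leq\theta n$, then
$$
\binom{n-1-3h}{h}\Big/\binom{n-h}{h}\geq\Bigl(\frac{n-4h}{n}\Bigr)^h\geq2^{-\varepsilon h/2}.
$$
Proposition~\ref{pOne} gives the claim, since $2h(h+1)2^{-\varepsilon h/2}$ is bounded.

It remains to treat $h/n\in[\theta,1/3]$. By \eqref{entropy} and the uniform continuity of $\rho$, we can fix an integer $\nu\geq1/\theta$ such that
$$
\frac{\log W(\lfloor\beta\nu\rfloor-1,\nu)}{\nu+1}\geq\rho(\beta)-\frac{\varepsilon\theta}{2}
\qquad\text{for all }\beta\in[\theta,1/3].
$$
Put $\beta:=h/n$, $k:=\lfloor\beta\nu\rfloor-1$ and $q:=\lfloor(n-2\nu)/(\nu+1)\rfloor$. Let $P$ have the entries $j^i$, where $0\leq i\leq2k$ and $j\in[\nu]$. By Proposition~\ref{pExposed}, we can apply Proposition~\ref{pCopies} with $g=W(k,\nu)\leq2^\nu$. For large $n$, the program has at most $n$ columns, and its number of rows is
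$$
q(2k+1)+\nu\leq\frac{n}{\nu}(2\beta\nu-1)+\nu\leq2h.
$$
Therefore, once $n$ exceeds a bound depending only on $\varepsilon$,
$$
\log N(2h,n)\geq q\log g-2^\nu\log(q+1)\geq n\rho(\beta)-\varepsilon\theta n\geq\log W(h,n)-\varepsilon h.
$$
The finitely many remaining pairs $(h,n)$ affect only $\kappa$.
\end{proof}

\subsection{Separating the pieces}

With $\iv{b}=[-1,1]^m$, all the pieces meet at the origin. To turn them into components, we need a feasible set that contains a point with support $\langle T\rangle$ but no point with a smaller support. The following block provides this with only two equations for every three variables.

\begin{proposition}\label{pBlock}
For each $R\geq1$ there are a real $2R\times3R$ matrix $P$, an interval matrix $\iv{P}\ni P$, an interval vector $\iv{b}^0$ and a vector $\psi$ with the following properties.
\begin{enumerate}[(i)]
\item
$P$ has at least $W(R-1,3R)$ exposed sets.
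\item
Every matrix in $\iv{P}$ arises from $P$ by a positive scaling of columns.
\item
Let $\F^0$ be the set $\F$ of the data $\iv{P},\iv{b}^0$. Then $v(J):=\max\{\psi^Tx;\ x\in\F^0(J)\}$ is finite for all $J$, and $v(J')<v(J)$ whenever $J'\subsetneq J$.
\end{enumerate}
\end{proposition}

\begin{proof}
For small $\delta>0$, take the nodes $t_{i1}=i$, $t_{i2}=i+\delta$ and $t_{i3}=i+2\delta$, where $i\in[R]$. Let $L_{i1},L_{i2}$ be the Lagrange basis polynomials of degree $2R-1$ for the $2R$ nodes $t_{i1},t_{i2}$. The row $(i,k)$ of $P$ lists the values of $L_{ik}$ at all $3R$ nodes. Proposition~\ref{pExposed} gives (i).

The columns $(i,1)$ and $(i,2)$ of $P$ are unit vectors. We obtain $\iv{P}$ by replacing the entry $1$ in each column $(i,1)$ by $[1,2]$, which gives (ii). Let $\iv{b}^0$ be $[-1,1]$ in the rows $(i,1)$ and $[-1,7]$ in the rows $(i,2)$. Let $\psi$ be $(1,1,3)$ on each triple.

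For $j\neq i$, the product formula for $L_{ik}(t_{j3})$ has two factors of order $\delta$ in the numerator and one in the denominator. So $L_{ik}(t_{j3})\to0$ as $\delta\to0$. The same formula gives $L_{i1}(t_{i3})\to-1$ and $L_{i2}(t_{i3})\to2$. In the limit, the system defining $\F^0$ thus splits into $R$ copies of
$$
2x_1-x_3\leq1,\quad x_3-x_1\leq1,\quad-1\leq x_2+2x_3\leq7,\quad x\geq0.
$$
This system implies $x_1\leq2$ and $x_3\leq3$. The maxima of $x_1+x_2+3x_3$ under the restriction $\supp x\subseteq J$ are as follows:
$$
\begin{array}{c|cccccccc}
J&\emptyset&\{1\}&\{2\}&\{3\}&\{1,2\}&\{1,3\}&\{2,3\}&\{1,2,3\}\\\hline
\max&0&1/2&7&3&15/2&11&8&12
\end{array}
$$
They increase strictly with $J$, so (iii) holds in the limit.

Finally, write $\F^0=\{x\geq0;\ f_\delta(x)\leq1\}$, where $f_\delta$ is a maximum of finitely many linear forms whose coefficients converge as $\delta\to0$. The limit set is bounded, so the limit function $f_0$ is positive on the unit simplex. For small $\delta$ and $J\neq\emptyset$, the value $v(J)$ is therefore the maximum of $\psi^Tx/f_\delta(x)$ over the face $J$ of the simplex, and it converges to the limit value. Hence (iii) holds for all small $\delta>0$.
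\end{proof}

\begin{proposition}\label{pComp}
Let $R,q\geq1$ and $g:=W(R-1,3R)$. Then
$$
N_0\bigl(2Rq+3R+2,\ (3R+1)q+6R+2\bigr)\geq\frac{g^q}{(q+1)^g}.
$$
\end{proposition}

\begin{proof}
Start from the system \eqref{copies} and the class $\mathcal{T}$ for the matrix $P$ of Proposition~\ref{pBlock}. Denote by $x^r\in\R^{3R}$ the primal variables of the main columns of the $r$th copy. These columns contain $P$ in the rows of $u^r$ and zeros elsewhere. The number $v^*:=\sum_rv(J^r)$ is the same for all $(J^1,\dots,J^q)\in\mathcal{T}$. We modify the program in three steps.
\begin{enumerate}[1.]
\item
In the main columns, replace each copy of $P$ by $\iv{P}$. Take the right-hand side $\iv{b}^0$ in the rows of each $u^r$, and $1$ in the rows of $\sigma$.
\item
Add variables $w_1,w_2\geq0$ of cost zero, and the equation $\sum_r\psi^Tx^r+w_1-w_2=v^*$.
\item
Add an equation with right-hand side $0$. Its coefficients are $[0,1]$ at $w_1$, $w_2$ and the columns \eqref{cNorm} and \eqref{cTest}, and they are $0$ elsewhere.
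\end{enumerate}

These steps do not change which sets of old columns are admissible. Indeed, by (ii), a solution of \eqref{dual} for the old program remains a solution when both new dual unknowns are set to zero. Conversely, consider the realizations in which the last row vanishes and each $\iv{P}$ is realized as $P$. There, the columns of $w_1$ and $w_2$ force the dual unknown from step 2 to be zero, and we recover the old system. In particular, for $T\in\mathcal{T}$ the set $\langle T\rangle$ is admissible and cannot be extended by a main column.

On $\F$, all variables named in step 3 vanish. The remaining conditions say that the variables of the columns \eqref{cSel} equal $1$, that $x^r\in\F^0$ for all $r$, and that $\sum_r\psi^Tx^r=v^*$. Let $T=(J^1,\dots,J^q)\in\mathcal{T}$. The points of $\F(\langle T\rangle)$ are exactly those in which each $x^r$ maximizes $\psi^Tx^r$ over $\F^0(J^r)$. So $\F(\langle T\rangle)$ is nonempty, and by (iii) each of its points has support exactly $\langle T\rangle$.

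A point of $\Sigma$ close enough to such a point has a support containing $\langle T\rangle$. This support includes no further main column and no column from step 3, so it equals $\langle T\rangle$. Thus the convex set $\F(\langle T\rangle)$ is open and closed in $\Sigma$, and it is a component. Different tuples give different components.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(c)]
If $\liminf m/n<2/3$, then $h/n\leq\beta<1/3$ for some $\beta$ and infinitely many $n$. For these $n$, part (a) and \eqref{entropy} give $N_0(m,n)\leq N(m,n)\leq4(n+1)2^{\rho(\beta)n}$, where $\rho(\beta)<1$.

Now let $\liminf m/n\geq2/3$. Fix $R$ and put $q:=\lfloor(n-6R-2)/(3R+1)\rfloor$. Since $2R/(3R+1)<2/3$, we have $2Rq+3R+2\leq m$ for large $n$. Proposition~\ref{pComp} yields
$$
\liminf_{n\to\infty}\frac{\log N_0(m,n)}{n}\geq\frac{\log W(R-1,3R)}{3R+1}.
$$
By \eqref{entropy}, the right-hand side tends to $\rho(1/3)=1$ as $R\to\infty$. The claim follows from $N_0(m,n)\leq N(m,n)\leq2^n$.
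\end{proof}

\subsection{Attaining the Sperner bound}

With $n+1$ equations, nothing is lost at all.

\begin{proposition}\label{pSperner}
For $1\leq k\leq n-2$, there is a program with $n+1$ equations for which $\Sigma=\{x\in\{0,1\}^n;\ e^Tx=k\}$.
\end{proposition}

\begin{proof}
Take $c=e$ and the interval equations
\begin{align*}
\sum_{i=1}^n[1,kn]\,x_i&=[k,k^2n],\\
kx_j+\sum_{i\neq j}[-1,\tfrac1n]\,x_i&=[-k,k+\tfrac{k-1}{n}],\qquad j\in[n].
\end{align*}
We number them $0,1,\dots,n$. In the description of $\F$, row $0$ says that $e^Tx=k$. The upper inequality of row $j$ then reduces to $x_j\leq1$, and the lower one is redundant. So $\F=\{x\in[0,1]^n;\ e^Tx=k\}$. It suffices to show that $J$ is admissible exactly when $|J|\leq k$.

Let $|J|\leq k$, and suppose that $z$ solves \eqref{primal} for some realization. Scale $z$ so that its smallest entry is $z_j=-1$. There are at most $k-1$ other negative entries. Since $e^Tz<0$, the positive entries sum to less than $k$. Row $j$ now gives the contradiction
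$$
0=(Az)_j\leq-k+(k-1)+k/n<0.
$$

Let $|J|=k+1$. Choose $l\notin J$ and put $z:=\frac{k+1}{kn}e_l-\sum_{j\in J}e_j$, so that $e^Tz<0$. We construct $A\in\iv{A}$ with $Az=0$. In row $0$, take $kn$ at position $l$ and $1$ elsewhere. In a row $j\in J$, take $-1$ at the positions in $J\setminus\{j\}$. In row $l$, take $1/n$ at the positions in $J$. Set all other off-diagonal entries of rows $1,\dots,n$ to zero. Then $z$ solves \eqref{primal}, and $J$ is inadmissible.
\end{proof}

For $n\geq3$ we may take $k=\lfloor n/2\rfloor$. The maximal admissible sets form an antichain, so Sperner's theorem gives the matching upper bound, as in \cite[Prop.~1]{Hla2016}. This proves Theorem~\ref{thm}(d).

\section{General form of interval linear programming}\label{sGen}

We now allow $m'$ inequalities and $n'$ free variables:
\begin{align}\label{lpGen}
\min c^Tx+d^Ty\ \ \text{subject to}\ \ Ax+By=b,\ Cx+Dy\leq a,\ x\geq0.
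\end{align}
The vectors $a\in\iv{a}$ and $b\in\iv{b}$ are existential, and all other data are universal. The arXiv version of \cite{Hla2016} states, as Proposition~5, the bound $\binom{m'}{\lfloor m'/2\rfloor}\binom{n}{\lfloor n/2\rfloor}$ on the number of pieces. This needs a correction, because an antichain in a product of two Boolean lattices can be larger than the product of their widths.

\begin{example}
Minimize $x+y$ subject to $x-y=b\in[-1,1]$, $-y\leq0$ and $x\geq0$. Here $n=m'=1$, so the product above equals $1$. However, $\Sigma=([0,1]\times\{0\})\cup(\{0\}\times[0,1])$ is not convex.
\end{example}

\begin{proposition}
Put $\tilde m:=m+m'$, $\tilde n:=n+m'$ and $h:=\min\{\lfloor\tilde m/2\rfloor,\lfloor\tilde n/3\rfloor\}$. The robust optimal solution set of \eqref{lpGen} is a union of at most
$$
\min\Bigl\{\binom{\tilde n}{\lfloor\tilde n/2\rfloor},\ 4(h+1)W(h,\tilde n)\Bigr\}
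$$
convex polyhedra. For all $n$ and $m'$ with $\tilde n\geq3$, there is a program with $m=\tilde n+1$ and $n'=m'$ for which this set consists of exactly $\binom{\tilde n}{\lfloor\tilde n/2\rfloor}$ points.
\end{proposition}

\begin{proof}
Let $\F$ be the set of all $(x,y)$ with $x\geq0$ such that $Ax+By\in\iv{b}$ and $Cx+Dy\leq\ov{a}$ for all realizations. Let $K(x,y)$ be the set of all $k$ such that $(Cx+Dy)_k\geq\un{a}_k$ for all realizations; this set was introduced in \cite{Hla2016}. Each of these conditions needs to be checked only at the finitely many vertices of the box of data, so each defines a convex polyhedron.

We consider admissible sets for the matrix and the costs
$$
\begin{pmatrix}\iv{A}&0&\iv{B}\\ \iv{C}&I&\iv{D}\end{pmatrix},\qquad(\iv{c},0,\iv{d}),
$$
where $I$ is the identity matrix. Let $Y$ be the set of the last $n'$ columns. Let $J(x,y)$ consist of $\supp x$, of the middle columns $k\notin K(x,y)$, and of $Y$. We claim that $(x,y)\in\F$ is robust optimal if and only if $J(x,y)$ is admissible.

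Suppose that $J(x,y)$ is admissible. Given a realization, take $b=Ax+By$ and $a=\max\{\un{a},Cx+Dy\}$. The inequalities in $K(x,y)$ are then active, and a solution of \eqref{dual} certifies optimality. Conversely, let $(x,y)$ be robust optimal and let a realization be given. Change each row $k\notin K(x,y)$ of $(C\mid D)$ so that $(Cx+Dy)_k<\un{a}_k$. These rows are inactive for every $a\in\iv{a}$, so a dual optimal solution has zero multipliers on them. It therefore solves \eqref{dual} for the given realization too.

By the claim, the robust optimal solution set is the union of the convex polyhedra $\{(x,y)\in\F;\ J(x,y)\subseteq J\}$ over the maximal admissible sets $J\supseteq Y$. The sets $J\setminus Y$ form an antichain on $\tilde n$ elements, which gives the first bound. Unless the set of all columns is admissible, Proposition~\ref{pGeneric} shows that they correspond to distinct nonempty faces of $\{s\in\Pi;\ s_Y=0\}$, with $\Pi$ as in \eqref{polytope}. This polytope has dimension at most $\tilde m$ and at most $\tilde n$ facets, so Proposition~\ref{pUpper} gives the second bound.

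For the last statement, take the program of Proposition~\ref{pSperner} with $\tilde n$ variables and $k=\lfloor\tilde n/2\rfloor$. Declare $m'$ of the variables free, and restore their signs by the inequalities $-y\leq0$.
\end{proof}

\section{Conclusion}

The convex pieces of the robust optimal solution set can be charged to the faces of one generic dual polyhedron, and almost all of this count, on the exponential scale, can be realized. This gives the growth rate of the number of pieces for every ratio $m/n$. For components, we found the order for fixed $m$, the growth rate for $m\geq2n/3$, and the exact maximum for $m>n\geq3$. When $m/n$ tends to a limit in $(0,2/3)$, our bounds on $N_0(m,n)$ still differ by a factor $2^{O(m)}$, and we do not know whether components grow at the same rate as pieces. The least $m$ for which the Sperner bound is attained exactly also remains open.

\begin{thebibliography}{99}

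\bibitem{Fie2006}
M.~Fiedler, J.~Nedoma, J.~Ram\'{\i}k, J.~Rohn, and K.~Zimmermann.
\emph{Linear Optimization Problems with Inexact Data}.
Springer, New York, 2006.

\bibitem{Gal1963}
D.~Gale.
Neighborly and cyclic polytopes.
In \emph{Convexity}, Proc. Sympos. Pure Math. 7, pages 225--232. AMS, Providence, 1963.

\bibitem{GarHla2019}
E.~Garajov\'a and M.~Hlad\'{\i}k.
On the optimal solution set in interval linear programming.
\emph{Comput. Optim. Appl.}, 72(1):269--292, 2019.

\bibitem{Hla2012}
M.~Hlad\'{\i}k.
Interval linear programming: A survey.
In Z.~A. Mann, editor, \emph{Linear Programming -- New Frontiers in Theory and Applications}, pages 85--120. Nova Science Publishers, New York, 2012.

\bibitem{Hla2016}
M.~Hlad\'{\i}k.
Robust optimal solutions in interval linear programming with forall-exists quantifiers.
\emph{Eur. J. Oper. Res.}, 254(3):705--714, 2016.
All statements are quoted from the version arXiv:1403.7427.

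\bibitem{Hla2017}
M.~Hlad\'{\i}k.
On strong optimality of interval linear programming.
\emph{Optim. Lett.}, 11(7):1459--1468, 2017.

\bibitem{LiLuo2013}
W.~Li, J.~Luo, and C.~Deng.
Necessary and sufficient conditions of some strong optimal solutions to the interval linear programming.
\emph{Linear Algebra Appl.}, 439(10):3241--3255, 2013.

\bibitem{LuoLi2013}
J.~Luo and W.~Li.
Strong optimal solutions of interval linear programming.
\emph{Linear Algebra Appl.}, 439(8):2479--2493, 2013.

\bibitem{McM1970}
P.~McMullen.
The maximum numbers of faces of a convex polytope.
\emph{Mathematika}, 17:179--184, 1970.

\bibitem{Roc1969}
R.~T. Rockafellar.
The elementary vectors of a subspace of $R^N$.
In \emph{Combinatorial Mathematics and its Applications}, pages 104--127. University of North Carolina Press, Chapel Hill, 1969.

\bibitem{Zie1995}
G.~M. Ziegler.
\emph{Lectures on Polytopes}.
Springer, New York, 1995.

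\end{thebibliography}

\end{document}
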